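\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,right=2cm,left=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\T}{\mathcal{T}}
\allowdisplaybreaks

\title{Unique continuation from parameter sensitivities\\ for stochastic reaction networks with linear growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameter sensitivities of a stochastic reaction network are local quantities, and the Taylor series built from them can diverge. We prove that they nevertheless determine the global response. We consider networks parameterised by rate constants, with propensities and outputs of polynomial growth, in which the reactions that increase the population have at most linear propensities and share no rate constant with the others. The sensitivities of all orders at any one parameter value, even one at which reactions are absent, then determine a finite-time expected output at every parameter value. Those of order at most $n$ recover it on bounded sets with error $O(\exp(-c(n/\log n)^{1/p}))$, where $p$ is the degree of the propensities. For trajectory-dependent outputs and $p\ge2$, this rate is optimal up to the logarithm. Under a linear drift condition, and where the stationary distribution is unique, stationary sensitivities of all orders exist and likewise determine the stationary response. We deduce an algebraic criterion for generic local identifiability which needs no moment closure. We also deduce that dilution rules out robust perfect adaptation in the mass-action networks satisfying these conditions. If every species is diluted and can be produced from the empty state, then for almost all rate constants the stationary mean of each species is sensitive to every reaction upstream of it.
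\end{abstract}

Stochastic reaction networks (SRNs) describe the copy numbers of interacting molecules by a continuous-time Markov chain~\cite{ak}. Their rate constants are rarely known, so one studies the derivatives of expected outputs with respect to them. Badolle, Gupta and Khammash~\cite{bgk} gave an integral formula and an unbiased estimator for the second-order derivatives. They motivate these by the analysis of robustness, by Newton-type inference, and by the effect of adding a reaction, which is probed by differentiating at a zero rate constant. They leave higher orders and the stationary regime for future work.

In each of these uses a local quantity stands in for a global one. We want to know what a reaction does when it is present at a finite rate. We want to know whether robustness or identifiability, observed near one parameter value, is a property of the network. If expected outputs were analytic in the rate constants, the identity theorem would settle such questions. They are not analytic in general. We give a bimolecular network in which an expected output vanishes while one rate constant runs through $[0,1]$ and is positive afterwards, the other constants being fixed. No resummation of the sensitivities with respect to that constant, Borel summation included, can detect the response.

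In this paper we show that the \emph{mixed} sensitivities always detect it. Under the growth condition used in~\cite{bgk}, expected outputs obey the identity theorem as functions of all the rate constants together. So do stationary means under a linear drift condition (theorem~\ref{thm:uc}). The proof follows a particular route through parameter space. It switches off the reactions that increase the population, changes the other constants, and then switches growth back on. This route also yields a convergent replacement for the Taylor series, with a nearly optimal rate (theorem~\ref{thm:rec}). Questions about an arbitrary open set of parameters can thus be moved to the point where the reactions are switched off, and there they become algebraic. In this way we characterise generic local identifiability (theorem~\ref{thm:id}) and robust perfect adaptation in diluted mass-action networks (theorem~\ref{thm:dil}).

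\section{Preliminaries}

\subsection{Stochastic reaction networks}

Consider $N$ species and finitely many reactions on a state space $\mathcal X\subseteq\N^N$. Reaction $k$ has stoichiometric vector $\zeta_k\in\mathbb Z^N$ and propensity
\[
\lambda_k(x,\theta)=\theta_{j(k)}\,\varphi_k(x),\qquad \theta\in\R_+^d=[0,\infty)^d .
\]
Here $\varphi_k\ge0$ is a fixed function, and $\varphi_k(x)>0$ implies $x+\zeta_k\in\mathcal X$. The index $j(k)$ allows reactions to share a rate constant. The chain $(X_\theta(t))$ starts from a fixed state $x_0$ and has generator
\[
\A_\theta f(x)=\sum_k\lambda_k(x,\theta)\Delta_{\zeta_k}f(x),\qquad \Delta_\zeta f(x)=f(x+\zeta)-f(x).
\]
Mass-action kinetics with reactant vector $\nu_k$ corresponds to $\varphi_k(x)=x^{(\nu_k)}$, where $x^{(\nu)}=\prod_a x_a(x_a-1)\cdots(x_a-\nu_a+1)$.

Fix weights $v\in(0,\infty)^N$ and write $|x|=\langle v,x\rangle$ for the size of a state. We call $k$ a \emph{growth reaction} if $\langle v,\zeta_k\rangle>0$. For a multi-index $\alpha$, the symbol $|\alpha|$ denotes its order. The norm $\|\cdot\|$ is the maximum norm.

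An \emph{output} is a real measurable function $F$ of the times and labels of the reactions fired in $[0,T]$. It does not depend on $\theta$, and it satisfies $|F|\le C(1+\sup_{t\le T}|X_\theta(t)|)^q$ for some $C,q$. The usual example is $F=f(X_\theta(T))$ with $f$ of polynomial growth. We set
\[
\Psi(\theta)=\E_\theta[F].
\]
The \emph{sensitivities} are the derivatives $\partial^\alpha\Psi$. They include the order $|\alpha|=0$ and are one-sided on the boundary of $\R_+^d$. A smooth function is \emph{flat} at a point if it vanishes there with all its derivatives. The letters $c,C$ denote positive constants which may change from line to line.

\subsection{Earlier work}

\textbf{Differentiability.} Finite-time sensitivities of first and second order are treated in~\cite{gk13,gk14,bgk}. Wang and Rathinam~\cite{wr} justify the first-order Girsanov method through exponential moments of reaction counts, and lemma~\ref{lem:layer} below is a complex version of that kind of estimate. For stationary sensitivities see~\cite{dgk,rg,wrhee}. These results describe the response near the nominal parameter.

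\textbf{Series expansions.} Stationary distributions of Markov chains are analytic under Lyapunov conditions which control the perturbation of the transition kernel~\cite{mm,hh}. Bimolecular reactions can escape such control, because they may fire at rate $m^2$ in a population of size $m$. Singularities caused by rare large configurations are familiar from disordered systems~\cite{griffiths}. We borrow three classical tools: expansion over exponentially unlikely layers~\cite{kesten}, expansion at zero arrival rate~\cite{rs}, and resummation by conformal mapping~\cite{lgzj}. We know of no earlier identity theorem for SRNs whose outputs are not analytic.

\textbf{Identifiability.} For analytic differential equations, identifiability can be read from the Taylor coefficients of the output~\cite{pohj}, and generic experiments suffice~\cite{sontag}. Such methods are applied to stochastic models through moment equations~\cite{browning}, which do not close for most nonlinear networks.

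\textbf{Adaptation.} Antithetic feedback achieves robust perfect adaptation in the presence of noise~\cite{briat,aoki}. It is necessary when the set-point is encoded by two reactions and is robust to all the others~\cite{gk22}. Kinetics-independent adaptation of deterministic networks is characterised in~\cite{hgk}. Dilution is known to spoil the standard integrators~\cite{qdv,aoki}. Theorem~\ref{thm:dil} assumes no controller architecture, keeps the kinetics mass-action, and asks only for insensitivity to one rate constant on some set of positive measure.

\section{An identity theorem for parameter sensitivities}

\begin{assumption}\label{ass:growth}
There are an integer $p\ge1$ and a constant $C$ such that:
\begin{enumerate}
\item[(A)] $\varphi_k(x)\le C(1+|x|)^p$ on $\mathcal X$ for every reaction $k$;
\item[(B)] $\varphi_k(x)\le C(1+|x|)$ on $\mathcal X$ for every growth reaction $k$;
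\item[(C)] no rate constant is shared by a growth reaction and a non-growth reaction.
\end{enumerate}
\end{assumption}

With unit weights, (B) is the growth condition of~\cite{bgk}. Condition (C) is automatic when each reaction has its own constant. We write $\theta=(\kappa,\eta)$, where $\kappa$ collects the constants of the growth reactions. The stationary results also need the drift condition of~\cite{gbk}.

\begin{assumption}\label{ass:drift}
This assumption holds at $\theta$ if there are $c,C>0$ such that
\[
\sum_k\lambda_k(x,\theta)\langle v,\zeta_k\rangle\le C-c|x|\qquad\text{for all }x\in\mathcal X .
\]
\end{assumption}

Let $\Theta\subseteq\R_+^d$ be the set where assumption~\ref{ass:drift} holds. Let $\Theta_1\subseteq\Theta$ be the subset where the stationary distribution $\pi_\theta$ on $\mathcal X$ is unique.

\begin{theorem}[Unique continuation]\label{thm:uc}
Suppose that assumption~\ref{ass:growth} holds.
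\begin{enumerate}
\item[(a)] Every expected output is infinitely differentiable on $\R_+^d$. Let $G$ be a polynomial in $\theta$ and in finitely many sensitivities of expected outputs. If $G$ is flat at one point of $\R_+^d$, or vanishes on a set of positive Lebesgue measure, then $G=0$ on $\R_+^d$.
\item[(b)] The set $\Theta_1$ is relatively open in $\R_+^d$. For every $f$ of polynomial growth, $\theta\mapsto\pi_\theta(f)$ is finite and infinitely differentiable on $\Theta_1$. Let $G$ be a polynomial in $\theta$ and in finitely many such means and their derivatives. If $G$ is flat at one point of $\Theta_1$, or vanishes on a subset of positive measure, then $G=0$ on $\Theta_1$.
\end{enumerate}
The quantities in $G$ may come from different networks, provided that each satisfies assumption~\ref{ass:growth} with the same splitting $\theta=(\kappa,\eta)$. In (b) one then uses the intersection of their sets $\Theta_1$.
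\end{theorem}

Taking for $G$ a difference shows that two responses with the same sensitivities at one point agree everywhere. Taking for $G$ a first derivative shows that insensitivity to a rate constant on an open set is global. In finite time the response can also be computed from the sensitivities.

\begin{theorem}[Reconstruction]\label{thm:rec}
Suppose that assumption~\ref{ass:growth} holds. Fix $T$, $x_0$, a box $K=[0,B]^d$ and $\theta^\circ\in K$. There are polynomials $w_{n,\alpha}$ and a constant $c>0$, all independent of the output, such that for every output $F$ and every $n\ge2$,
\begin{equation}\label{eq:rec}
\sup_{\theta\in K}\Big|\Psi(\theta)-\sum_{|\alpha|\le n}w_{n,\alpha}(\theta)\,\partial^\alpha\Psi(\theta^\circ)\Big|\le C_F\exp\Big(-c\Big(\frac n{\log n}\Big)^{1/p}\Big).
\end{equation}
The constant $C_F$ depends on $F$ only through its growth bound.
\end{theorem}

Example~\ref{ex:opt} shows that for $p\ge2$ the rate cannot be improved beyond $\exp(-Cn^{1/p})$ over this class of networks and outputs. All theorems are proved in the appendix.

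\section{The reconstruction algorithm}\label{sec:alg}

\textbf{Continuation along a segment.} Let $\chi$ map the unit disc conformally onto the $\varepsilon$-neighbourhood of $[0,1]$ in $\mathbb C$, with $\chi(0)=0$ and $\chi(z_0)=1$ for some $z_0\in(0,1)$. For a holomorphic function $g$ of $\kappa$, define
\begin{equation}\label{eq:T}
\T_n^{a\to b}g=\sum_{i=0}^n z_0^i\,[z^i]\,g\big(a+\chi(z)(b-a)\big),
\end{equation}
where $[z^i]$ extracts a Taylor coefficient at $z=0$. This expression is linear in the derivatives of $g$ at $a$ of order at most $n$, and it is a polynomial in $b$.

\textbf{The three stages.} Write $\theta^\circ=(\kappa^\circ,\eta^\circ)$ and set
\[
n_1=\lfloor n/2\rfloor,\qquad L=\lfloor c_1n/\log n\rfloor,\qquad m=\lfloor(c_2L)^{1/p}\rfloor .
\]
The small constants $\varepsilon,c_1,c_2$ are chosen in the appendix.
\begin{enumerate}
\item \emph{Switch growth off.} For $|\beta|\le L$, form the polynomial $Q_\beta(b)=\T_{n_1}^{\kappa^\circ\to b}\,\partial_\eta^\beta\Psi(\cdot,\eta^\circ)$. Only its derivatives at $b=0$ will be used.
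\item \emph{Move the other constants.} Form $Q(b,\eta)=\sum_{|\beta|\le L}Q_\beta(b)(\eta-\eta^\circ)^\beta/\beta!$.
\item \emph{Switch growth on.} Return $\T_m^{0\to\kappa}Q(\cdot,\eta)$.
\end{enumerate}
The result is the sum in eq.~\eqref{eq:rec}. Stage 2 truncates a series that may diverge. This does no harm, because stage 3 reads only derivatives of order at most $m$ at $\kappa=0$. These involve trajectories with at most $m$ growth events, which stay in a finite set of states.

\section{Applications and examples}

\subsection{Identifiability without moment closure}

Let $\mathcal F$ be a set of functions of polynomial growth whose means $\Psi_f(\theta,t)=\E[f(X_\theta(t))]$ can be measured. It may consist of one copy number, or of the indicators which describe the distribution of a reporter. The quantities
\[
a_{f,n}(\theta)=(\A_\theta^nf)(x_0)
\]
are polynomials in $\theta$, each given by a finite computation. Let $\varrho$ be the rank, over the field $\R(\theta)$, of the family of gradients $\{\nabla a_{f,n}:f\in\mathcal F,\ n\ge1\}$.

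\begin{theorem}\label{thm:id}
Suppose that assumption~\ref{ass:growth} holds. At every $\theta$, the gradients $\nabla_\theta\Psi_f(\theta,t)$ with $f\in\mathcal F$ and $t\ge0$ span a space of dimension at most $\varrho$. There are $f_1,\dots,f_\varrho\in\mathcal F$, not necessarily distinct, such that the gradients $\nabla_\theta\Psi_{f_i}(\theta,t_i)$ are linearly independent for almost all $(\theta,t_1,\dots,t_\varrho)$. Consequently:
\begin{enumerate}
\item[(a)] if $\varrho=d$, almost every $\theta$ is locally identifiable from $d$ such means, taken at almost any times;
\item[(b)] if $\varrho<d$, almost every $\theta$ lies on a manifold of dimension $d-\varrho$ on which all the functions $\Psi_f(\cdot,t)$ are constant.
\end{enumerate}
\end{theorem}

In case (a), the least-squares misfit to exact data has a positive definite Hessian at the true parameter, so Newton's method converges quadratically near it. One nonzero polynomial minor certifies this case. We give no bound on the order $n$ at which such a minor must appear.

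\subsection{Perfect adaptation under dilution}

Consider a mass-action network on $\N^N$ with reactions $1,\dots,M$ and separate constants $\theta_1,\dots,\theta_M$. Add the dilution reactions $\mathbf S_a\to\emptyset$, one for each species, with a common constant $\gamma>0$. The parameter is now $(\theta,\gamma)$. The empty state can be reached from every state, so the stationary distribution is unique under assumption~\ref{ass:drift}.

The \emph{producible} species form the smallest set with the following property: if it contains all reactants of a reaction, then it contains every species which that reaction increases. The other species are absent at stationarity, so we may delete them together with the reactions that need them.

The reactions \emph{downstream} of $k$ form the smallest subset of $\{1,\dots,M\}$ which contains $k$ and contains every reaction with a reactant that is changed by one of its members. We say that reaction $\ell$ \emph{changes} $f$ if $\Delta_{\zeta_\ell}f\not\equiv0$.

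\begin{theorem}\label{thm:dil}
Suppose that the diluted mass-action network satisfies assumption~\ref{ass:growth} and that all its species are producible. Let $f$ be a linear form or a monomial in the copy numbers, and let $1\le k\le M$. Consider the parameters in $\Theta$ with $\gamma>0$.
\begin{enumerate}
\item[(a)] If no reaction downstream of $k$ changes $f$, then the stationary mean of $f$ does not depend on $\theta_k$.
\item[(b)] Otherwise, its derivative with respect to $\theta_k$ is nonzero for almost all of these parameters.
\end{enumerate}
\end{theorem}

In this class, therefore, no arrangement of feedback or feedforward loops can robustly cancel a disturbance that reaches the output. The statement is exact and takes no large-volume limit.

Rate equations behave differently. For $\emptyset\xrightarrow{\theta_1}\mathbf S_1$ and $\mathbf S_1+\mathbf S_2\xrightarrow{\theta_2}2\mathbf S_2$ with dilution, the stable steady state has $x_1=\min(\theta_1/\gamma,\gamma/\theta_2)$. It adapts to $\theta_1$ on one open set of parameters and fails to adapt on another. In the stochastic model $\mathbf S_2$ dies out.

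\subsection{Examples}

\begin{exmp}[Antithetic controller with dilution]
Take the network studied in~\cite{briat,bgk}:
\begin{gather*}
\mathbf S_3\xrightarrow{\theta_1}\mathbf S_1+\mathbf S_3,\quad
\mathbf S_1\xrightarrow{\theta_2}\mathbf S_1+\mathbf S_2,\quad
\mathbf S_1\xrightarrow{\theta_3}\emptyset,\quad
\mathbf S_2\xrightarrow{\theta_4}\emptyset,\\
\mathbf S_2\xrightarrow{\theta_5}\mathbf S_2+\mathbf S_4,\quad
\mathbf S_3+\mathbf S_4\xrightarrow{\theta_6}\emptyset,\quad
\emptyset\xrightarrow{\theta_7}\mathbf S_3 .
\end{gather*}
Assumption~\ref{ass:growth} holds for every $v$, with $p=2$. Now add dilution. For given parameters choose rational weights with $2\theta_5v_4\le\gamma v_2$, $2\theta_2v_2\le\gamma v_1$ and $2\theta_1v_1\le\gamma v_3$. The drift is then at most $\theta_7v_3-\gamma|x|/2$. Countably many sets $\Theta$ thus cover all parameters with $\gamma>0$. By theorem~\ref{thm:dil}, every stationary moment of $\mathbf S_2$ is sensitive to each of $\theta_1,\dots,\theta_7$ almost everywhere.
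\end{exmp}

\begin{exmp}[A divergent Taylor series]
Start $\emptyset\xrightarrow{1}\mathbf S_1$, $2\mathbf S_1\xrightarrow{\eta}\mathbf S_2$ from the empty state. The probability that $\mathbf S_2$ is absent at time $T>0$ is $\E[e^{-\eta\Lambda}]$, where $\Lambda=\int_0^TY(s)(Y(s)-1)\,ds$ and $Y$ is a unit-rate Poisson process. For $m\ge2$ we have $\Lambda\ge Tm(m-1)/2$ with probability at least $e^{-Cm\log m}$. So $\Lambda$ has no exponential moment, and the Taylor series at $\eta=0$ has radius zero.
\end{exmp}

\begin{exmp}[Mixed sensitivities are needed]
Start the network
\[
\emptyset\xrightarrow{1}\mathbf S_1,\qquad\emptyset\xrightarrow{1}\mathbf S_2,\qquad \mathbf S_1+\mathbf S_2\underset{\eta}{\overset{\eta}{\rightleftharpoons}}\mathbf S_1+\mathbf S_3
\]
from the empty state, with $T=2$. Let $\Omega_m$ be the event that $x_1=x_2+x_3=m$ at time $1$ and that no inflow occurs in $(1,2]$. Its probability is $p_m=e^{-4}/(m!)^2$. Given $\Omega_m$, the number $R$ of conversions in $(1,2]$ is Poisson with mean $\eta m^2$. Hence $\E[(1+s/m^2)^R\mid\Omega_m]=e^{s\eta}$ for every $s\in\mathbb C$.

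Let $\Gamma$ be the contour $s=\mathrm i\omega-|\omega|^{2/3}$, $\omega\in\R$. Let $\Gamma_m$ be its part with $(m-1)^{3/2}\le|\omega|<m^{3/2}$. Define the real output
\[
F=\sum_{m\ge1}\frac{\mathbf 1_{\Omega_m}}{p_m}\,\frac1{2\pi\mathrm i}\int_{\Gamma_m}e^{-s-s^{3/4}}\Big(1+\frac s{m^2}\Big)^R ds .
\]
On $\Gamma_m$ we have $|\omega|^{4/3}+|\omega|^{2/3}\le2m^2$, which gives $|1+s/m^2|\le1$. For large $m$ the integral is therefore at most $e^{-cm^{9/8}}$ in modulus, so $F$ is bounded. Its expectation is
\[
\Psi=\frac1{2\pi\mathrm i}\int_\Gamma e^{s(\eta-1)-s^{3/4}}\,ds .
\]
Since $3/4>2/3$, the contour can be moved to the imaginary axis. Thus $\Psi$ is the density of the positive $3/4$-stable law, evaluated at $\eta-1$. It is zero for $\eta\in[0,1]$ and positive for $\eta>1$.

At $\eta=0$, all sensitivities with respect to $\eta$ vanish although the reaction matters. Moreover $\Psi$ is not analytic at $\eta=1$, where every rate constant is positive. By theorem~\ref{thm:uc}, at each $\eta\in[0,1]$ some sensitivity that involves an inflow constant is nonzero.
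\end{exmp}

\begin{exmp}[Optimality of the rate]\label{ex:opt}
Let $p\ge2$. Take $\mathbf S_a\to2\mathbf S_a$ for $a=1,2,3$, with constants equal to $1$. Add $(p-1)\mathbf S_1+\mathbf S_2\rightleftharpoons(p-1)\mathbf S_1+\mathbf S_3$, with constant $\eta$ in both directions. Start from $(1,1,0)$ and let $F$ indicate that more than $n$ conversions occur in $[0,2]$. Every term of the expansion~\eqref{eq:paths} below is divisible by $\eta^{n+1}$. So at $\eta^\circ=0$ all sensitivities of order at most $n$ vanish, the mixed ones included.

The counts $x_1$ and $x_2+x_3$ are independent Yule processes. At time $1$, both are at least $m=\lceil(2n+2)^{1/p}\rceil+p$ with probability $(1-e^{-1})^{2m-2}$. For $\eta=1$, conversions then occur at rate at least $2n+2$ throughout $[1,2]$. Hence $\Psi\ge e^{-Cn^{1/p}}$ at $\eta=1$. The outputs $F$ and $-F$ have the same sensitivities up to order $n$ at $\theta^\circ$. Any reconstruction from these data, linear or not, errs by at least $e^{-Cn^{1/p}}$ for one of them.
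\end{exmp}

\section{Summary and Outlook}

Under assumption~\ref{ass:growth}, the sensitivities at one point determine a finite-time response for all rate constants, although the response need not be analytic. Under the drift condition the same holds at stationarity, wherever the stationary distribution is unique. Insensitivity and local identifiability, in the rank sense of theorem~\ref{thm:id}, therefore hold either almost everywhere or almost nowhere in these parameter sets.

Theorem~\ref{thm:rec} concerns exact sensitivities. Its weights can amplify errors strongly, and we make no claim about its efficiency with Monte Carlo estimates. The lower bound uses an output that counts reactions, so the best rate for outputs $f(X_\theta(T))$ remains open. We have not treated shape parameters such as Hill coefficients. The linear drift condition excludes the undiluted antithetic controller, and theorem~\ref{thm:dil} does not cover undiluted species such as a conserved gene. A stationary identity theorem under more general Lyapunov conditions would be the natural next step.

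\appendix
\section{Appendix}

Assumption~\ref{ass:growth} is in force throughout. We first isolate a class of functions for which the identity theorem holds. We then show that finite-time outputs belong to it and that stationary means are quotients of its members.

A \emph{cell} is a bounded, convex, relatively open set $\mathcal C\subseteq\R_+^d$ such that $(\kappa,\eta)\in\mathcal C$ implies $(0,\eta)\in\mathcal C$. For $r>0$ and $m\in\N$, define the complex tube
\[
\mathcal C(r,m)=\mathcal C+\{(\kappa,\eta)\in\mathbb C^d:\ \|\kappa\|<r,\ \|\eta\|<r(1+m)^{-p}\}.
\]
A function $G$ on $\mathcal C$ is \emph{layered} if $G=\sum_{m\ge0}G_m$ and there are $r,c,C>0$ such that, for all $m$:
\begin{enumerate}
\item[(L1)] $G_m$ is holomorphic on $\mathcal C(r,m)$, and $|G_m|\le Ce^{-cm}$ there;
\item[(L2)] $\partial_\kappa^\alpha G_m(0,\cdot)=0$ whenever $|\alpha|<m$.
\end{enumerate}
When several networks are involved, we use the largest of their exponents $p$.

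\begin{lemma}\label{lem:class}
Layered functions on a cell are infinitely differentiable. They form an algebra which contains the polynomials and is closed under differentiation. A layered function which is flat at one point is zero on the cell.
\end{lemma}

\begin{proof}
A polynomial is a single layer $G_0$. For a product take the layers $\sum_{i\le m}G_iH_{m-i}$. By Cauchy's inequality, the first derivatives of $G_m$ are bounded by $C(1+m)^pe^{-cm}$ on $\mathcal C(r/2,m)$. The series can therefore be differentiated termwise. A derivative in $\eta$ preserves (L2). For a derivative $\partial$ in $\kappa$, take $\partial G_0+\partial G_1$ as layer $0$ and $\partial G_{m+1}$ as layer $m\ge1$, and reduce $r$. This proves the first two assertions.

Let $G$ be flat at $(\kappa^\circ,\eta^\circ)$, and let $(\kappa,\eta)\in\mathcal C$. The three segments joining $(\kappa^\circ,\eta^\circ)$, $(0,\eta^\circ)$, $(0,\eta)$ and $(\kappa,\eta)$ in this order lie in $\mathcal C$.

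For each $\beta$, condition (L1) shows that $\partial_\eta^\beta G(\cdot,\eta^\circ)$ is holomorphic on a convex neighbourhood of $[0,\kappa^\circ]$. It is flat at $\kappa^\circ$, so it is zero. Thus $G$ is flat at $(0,\eta^\circ)$.

For each $\alpha$, condition (L2) gives
\[
\partial_\kappa^\alpha G(0,\cdot)=\sum_{m\le|\alpha|}\partial_\kappa^\alpha G_m(0,\cdot).
\]
This sum is finite, so it is holomorphic on a convex neighbourhood of $[\eta^\circ,\eta]$. It is flat at $\eta^\circ$, so it vanishes at $\eta$.

Finally, $G(\cdot,\eta)$ is holomorphic on a convex neighbourhood of $[0,\kappa]$, and we have just shown that it is flat at $0$. Hence $G(\kappa,\eta)=0$.
\end{proof}

Let $J_t$ count the firings of growth reactions in $[0,t]$. For a complex vector $z$, let $\delta(z)$ be its distance from the nonnegative orthant.

\begin{lemma}\label{lem:layer}
The chain is non-explosive. The function $\Psi_m(\theta)=\E_\theta[F\,\mathbf 1_{\{J_T=m\}}]$ extends to an entire function satisfying (L2). For each $B$ there are $c_0,C_0>0$, independent of $F$, such that for all complex $\theta$ with $\|\theta\|\le B$,
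\begin{equation}\label{eq:key}
|\Psi_m(\theta)|\le C_F\exp\big(-c_0m+C_0(1+m)\delta(\kappa)+C_0(1+m)^p\delta(\eta)\big).
\end{equation}
In particular, $\Psi$ is layered on every cell.
\end{lemma}

\begin{proof}
While $J_t\le m$ we have $|X_\theta(t)|\le|x_0|+Cm$. For nonnegative parameters bounded by $B$, the count $J_t$ thus increases at rate at most $C(1+J_t)$. Comparison with a Yule process gives
\begin{equation}\label{eq:yule}
\mathbb P_\theta(J_T\ge m)\le(1-e^{-CT})^m .
\end{equation}
Between growth events the chain stays in a finite set, so it does not explode.

Put $\Lambda_k=\int_0^T\varphi_k(X(s))\,ds$. Integrating over trajectories gives
\begin{equation}\label{eq:paths}
\Psi_m(\theta)=\sum_{h\ge0}\ \sum_{k_1,\dots,k_h}\ \int_{0<t_1<\dots<t_h<T}F\,\prod_{i=1}^h\theta_{j(k_i)}\varphi_{k_i}(X(t_i-))\ e^{-\sum_k\theta_{j(k)}\Lambda_k}\,dt ,
\end{equation}
where the inner sum runs over sequences with exactly $m$ growth reactions. These trajectories stay in a finite set. For complex $\theta$ in a bounded set, the term of index $h$ is therefore $O(C_m^h/h!)$. So $\Psi_m$ is entire. Each term contains $m$ factors from $\kappa$, which gives (L2).

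Let $\theta^+$ be the vector of moduli of the entries of $\theta$. Taking moduli in eq.~\eqref{eq:paths} yields
\begin{equation}\label{eq:mod}
|\Psi_m(\theta)|\le\E_{\theta^+}\Big[|F|\,\mathbf 1_{\{J_T=m\}}\exp\Big(\sum_k\big(|\theta_{j(k)}|-\operatorname{Re}\theta_{j(k)}\big)\Lambda_k\Big)\Big].
\end{equation}
For a complex number $z$ we have $|z|-\operatorname{Re}z\le2\delta(z)$. On $\{J_T=m\}$, we have $\Lambda_k\le C(1+m)$ for growth reactions and $\Lambda_k\le C(1+m)^p$ for the others. On this event $|F|$ is bounded by a polynomial in $m$. Now eq.~\eqref{eq:yule} gives eq.~\eqref{eq:key}, and (L1) follows for small $r$.
\end{proof}

\begin{lemma}\label{lem:stat}
The set $\Theta$ is convex, relatively open in $\R_+^d$, and closed under $(\kappa,\eta)\mapsto(0,\eta)$. Let $\mathcal C$ be a cell whose closure lies in $\Theta$. There are layered functions $H_f$ on $\mathcal C$, one for each $f$ of polynomial growth, such that
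\[
\mathcal C\cap\Theta_1=\{H_1>0\}\qquad\text{and}\qquad\pi_\theta(f)=H_f(\theta)/H_1(\theta)\ \text{ on this set.}
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} The drift is linear in $\theta$ and increasing in $\kappa$. This gives convexity and closure under $\kappa\mapsto0$. Write the drift as $U_\theta-V_\theta$, where $U_\theta\ge0$ comes from the growth reactions and $V_\theta\ge0$ from the others. Then $U_\theta\le C(1+|x|)$.

Fix $\theta\in\Theta$ and a small $\epsilon>0$. For $\theta'\in\R_+^d$ close to $\theta$, we have $U_{\theta'}\le U_\theta+\epsilon(1+|x|)$ and $V_{\theta'}\ge(1-\epsilon)V_\theta$. Hence
\[
U_{\theta'}-V_{\theta'}\le(1-\epsilon)(U_\theta-V_\theta)+C\epsilon(1+|x|).
\]
So $\Theta$ is relatively open, and assumption~\ref{ass:drift} holds with locally uniform constants.

\textbf{Step 2.} By compactness there is a nonempty finite set $D\subseteq\mathcal X$ such that $U_\theta-V_\theta\le-c(1+|x|)$ outside $D$, for all $\theta$ in a bounded relative neighbourhood of $\overline{\mathcal C}$. Consider the chain $(X,J)$ and the function $W(x,m)=e^{a|x|}z^m$, with $a>0$ and $z>1$. We use $e^u-1\le u+u^2$ for $|u|\le1$. For small $a$, the generator of $(X,J)$ applied to $W$, divided by $W$, is at most
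\[
a(1+Ca)U_\theta-a(1-Ca)V_\theta+C(z-1)(1+|x|).
\]
Outside $D$ we have $V_\theta\ge U_\theta+c(1+|x|)$. Choosing first $a$ and then $z-1$ small makes the last display at most $-2c_*(1+|x|)$ there, for some $c_*>0$.

Let $\tau$ be the hitting time of $D$. The process
\begin{equation}\label{eq:super}
W(X(t),J_t)\exp\Big(2c_*\int_0^t(1+|X(s)|)\,ds\Big),
\end{equation}
stopped at $\tau$, is a nonnegative local supermartingale, and hence a supermartingale.

\textbf{Step 3.} For a fixed starting state $y$, put $u_f(y)=\E_{\theta,y}\int_0^\tau f(X(t))\,dt$. This is zero for $y\in D$. We claim that it is layered in $\theta$, with layers
\[
\int_0^\infty\E_{\theta,y}\big[f(X(t))\,\mathbf 1_{\{J_t=m,\ t<\tau\}}\big]\,dt .
\]
By lemma~\ref{lem:layer}, the integrand is entire and satisfies (L2) and eq.~\eqref{eq:mod}. Let $\theta\in\mathcal C(r,m)$. On $\{J_t=m\}$, the exponent in eq.~\eqref{eq:mod} is at most $Cr\int_0^t(1+|X(s)|)\,ds$, with $C$ independent of $t$ and $m$. Take $r$ so small that $Cr\le c_*$ and that $\theta^+$ lies in the neighbourhood of step~2. Since $|f(x)|\le Ce^{a|x|}$, the supermartingale~\eqref{eq:super} bounds the integrand by $Cz^{-m}e^{-c_*t}$. This proves the claim.

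\textbf{Step 4.} The chain observed only while it is in $D$ jumps from $x$ to $x'\ne x$ at rate
\[
q(x,x')=\sum_k\lambda_k(x,\theta)\,\mathbb P_{\theta,x+\zeta_k}(X(\tau)=x').
\]
For $y\notin D$, we have $\mathbb P_{\theta,y}(X(\tau)=x')=\sum_k\lambda_k(x'-\zeta_k,\theta)\,u_{\mathbf 1_{\{x'-\zeta_k\}}}(y)$, where the sum is over those $k$ with $x'-\zeta_k\in\mathcal X\setminus D$. Thus each $q(x,x')$ is layered.

Let $w(x)$ be the sum, over spanning trees of $D$ directed towards $x$, of the products of the rates $q$ on their edges. The Markov chain tree theorem~\cite{at} states that $\sum_xw(x)>0$ exactly when this finite chain has one closed class, and that $w$ is then proportional to its stationary distribution.

The full chain reaches $D$ in finite mean time from every state. Its closed classes are therefore positive recurrent and correspond to those of the chain on $D$. Decomposing a stationary trajectory into excursions from $D$ gives
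\[
\pi_\theta(f)=\sum_{x\in D}\pi_\theta(x)\Big(f(x)+\sum_k\lambda_k(x,\theta)\,u_f(x+\zeta_k)\Big).
\]
Define $H_f$ as the right-hand side with $w(x)$ in place of $\pi_\theta(x)$. It is layered and has the stated properties.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:uc}]
Suppose that a smooth function vanishes on a measurable set $Z$. Its gradient then vanishes at every Lebesgue density point of $Z$, and so almost everywhere on $Z$. By iteration, the function is flat at almost every point of $Z$. It therefore suffices to treat the case of a flat point.

Any two points of $\R_+^d$ lie in a cell $[0,B)^d$. Part (a) follows from lemmas~\ref{lem:class} and~\ref{lem:layer}.

For (b), take two points of $\Theta_1$. Form the convex hull of these points and of their projections onto $\{\kappa=0\}$. A small relative neighbourhood of this hull is a cell with closure in $\Theta$. Lemma~\ref{lem:stat} gives openness and smoothness. It also shows that $G=H/H'$ on the part of the cell in $\Theta_1$, where $H$ is layered and $H'>0$ is a product of powers of the denominators $H_1$. If $G$ is flat at the first point, then so is $H$. By lemma~\ref{lem:class}, $G$ vanishes at the second point.
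\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:rec}]
\textbf{Step 1.} Apply lemma~\ref{lem:layer} with the bound $3B+1$, and choose $r\le1$ with $C_0r\le c_0/2$. Let $K'$ be the box of values of $\kappa$, and let $K'_r$ be its complex $r$-neighbourhood. In section~\ref{sec:alg} take $\varepsilon=r/(2B+2)$.

Let $a\in K'$. The point $a+\chi(z)(b-a)$ lies in $K'_r$ if $b\in K'_{r/2}$, and it lies in $K'_{r/2}$ if $b\in K'$. Cauchy's inequality in eq.~\eqref{eq:T} gives, for every $i$,
\begin{align}
|\T_i^{a\to b}g-g(b)|&\le Cz_0^i\sup_{K'_r}|g|&&\text{for }b\in K'_{r/2},\label{eq:T1}\\
|\T_i^{a\to b}g|&\le C\sup_{K'_{r/2}}|g|&&\text{for }b\in K'.\label{eq:T2}
\end{align}

\textbf{Step 2.} Fix $(\kappa,\eta)\in K$. For $b\in K'_r$ and $|u|\le2$, eq.~\eqref{eq:key} gives
\begin{equation}\label{eq:line}
|\Psi_j(b,\eta^\circ+u(\eta-\eta^\circ))|\le C_Fe^{-c_0j/2+C(1+j)^p|u|},\qquad|\Psi_j(b,\eta)|\le C_Fe^{-c_0j/2}.
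\end{equation}
Let $S_j(b)$ be the Taylor polynomial of degree $L$ in $u$ of the first function, evaluated at $u=1$. Put $S=\sum_jS_j$. Stages 1 and 2 of the algorithm compute $Q(b,\eta)=\T_{n_1}^{\kappa^\circ\to b}S$.

Cauchy's inequality on $|u|=(1+j)^{-p}$ gives
\[
\sup_{K'_r}|S|\le C_F(L+1)\sum_je^{-c_0j/2}(1+j)^{pL}\le C_Fe^{CL\log(L+2)} .
\]
By eq.~\eqref{eq:T1} and~\eqref{eq:T2}, the value returned by the algorithm differs from $\T_m^{0\to\kappa}S$ by at most $C_Fz_0^{n_1}e^{CL\log(L+2)}$.

\textbf{Step 3.} By (L2), we have $\T_m^{0\to\kappa}S=\T_m^{0\to\kappa}\sum_{j\le m}S_j$. Cauchy's inequality on $|u|=2$ gives
\[
\sup_{K'_r}\Big|\sum_{j\le m}\big(S_j-\Psi_j(\cdot,\eta)\big)\Big|\le C_F2^{-L}e^{C(1+m)^p}.
\]
By eq.~\eqref{eq:T1} and the second bound in eq.~\eqref{eq:line},
\[
\Big|\T_m^{0\to\kappa}\sum_{j\le m}\Psi_j(\cdot,\eta)-\Psi(\kappa,\eta)\Big|\le C_F\big(z_0^m+e^{-c_0m/2}\big).
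\]
Using eq.~\eqref{eq:T2} once more, the total error is at most
\[
C_F\Big(z_0^{n_1}e^{CL\log(L+2)}+2^{-L}e^{C(1+m)^p}+z_0^m+e^{-c_0m/2}\Big),
\]
where $C$ does not depend on $F$. Choose $c_1$ so small that $n_1+L\le n$ and that the first term is $O(e^{-cn})$. Choose $c_2$ so small that the second term is $O(e^{-cL})$. This gives eq.~\eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:id}]
A time change gives $\Psi_f(\theta,t)=\Psi_f(t\theta,1)$. By eq.~\eqref{eq:key}, this function is layered in $(\theta,t)$ on every cell, if $t$ is counted among the variables $\eta$. Repeated use of Dynkin's formula is justified by eq.~\eqref{eq:yule}, and it gives $\partial_t^n\Psi_f(\theta,0)=a_{f,n}(\theta)$.

For any $f_1,\dots,f_s\in\mathcal F$ and indices $j_1,\dots,j_s$, the minor $\det\big(\partial_{\theta_{j_h}}\Psi_{f_i}(\theta,t_i)\big)_{i,h}$ is layered in $(\theta,t_1,\dots,t_s)$. By multilinearity, its Taylor series at the origin is
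\[
\sum_{n_1,\dots,n_s}\frac{t_1^{n_1}\cdots t_s^{n_s}}{n_1!\cdots n_s!}\,\det\big(\partial_{\theta_{j_h}}a_{f_i,n_i}(\theta)\big)_{i,h}.
\]
For $s>\varrho$ this series is zero, so the minor vanishes identically by lemma~\ref{lem:class}. For $s=\varrho$ some choice gives a nonzero series. That minor has no flat point, so its zero set has measure zero.

Part (a) follows from the inverse function theorem. For (b), work near an interior $\theta$ at which this minor is nonzero for some times. The common level set of the $\varrho$ chosen means is locally a connected manifold of dimension $d-\varrho$. The gradient of every other mean lies in the span of their gradients, so every mean is constant on this manifold.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:dil}]
\textbf{Step 1.} We prove (a). Let $\mathcal U$ be the set of species that are changed by no reaction downstream of $k$. A reaction which is not downstream of $k$ has all its reactants in $\mathcal U$. Hence the counts of the species in $\mathcal U$ form a Markov chain whose generator does not involve $\theta_k$. Its stationary distribution is unique, because of dilution.

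A monomial as in (a) involves only species in $\mathcal U$, so the claim holds for it. For a linear form $f$, stationarity gives
\[
\gamma\,\pi(f)=\sum_{\ell=1}^M\theta_\ell f(\zeta_\ell)\,\pi(\varphi_\ell).
\]
Only reactions that are not downstream of $k$ contribute, and their terms do not depend on $\theta_k$.

\textbf{Step 2.} For (b), suppose that $\partial\pi(f)/\partial\theta_k$ vanishes on a set of positive measure. We must show that no reaction downstream of $k$ changes $f$. By theorem~\ref{thm:uc}, the derivative vanishes on all of $\Theta_1$. This set contains the point $\theta=0$, $\gamma=1$. From now on we fix $\gamma=1$ and identify stationary means with their Taylor series at $\theta=0$, which lie in $\R[[\theta]]$. The series $\pi(f)$ does not involve $\theta_k$.

Let $\mu_\alpha=\pi(x^{(\alpha)})$. The dilution part of the generator multiplies $x^{(\alpha)}$ by $-|\alpha|$. Moreover,
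\[
x^{(\nu_\ell)}\Delta_{\zeta_\ell}x^{(\alpha)}=\sum_a\alpha_a\zeta_{\ell,a}\,x^{(\alpha+\nu_\ell-e_a)}+\text{terms of degree less than }|\alpha|+|\nu_\ell|-1 .
\]
All moments are finite, so stationarity gives
\begin{equation}\label{eq:mom}
|\alpha|\,\mu_\alpha=\sum_\ell\theta_\ell\,\pi\big(x^{(\nu_\ell)}\Delta_{\zeta_\ell}x^{(\alpha)}\big),\qquad\mu_0=1 .
\end{equation}
Give $\theta_\ell$ the weight $1-|\nu_\ell|$. Induction on the degree in $\theta$ shows that every monomial of $\mu_\alpha$ has weight at most $|\alpha|$. By eq.~\eqref{eq:mom}, the parts $\bar\mu_\alpha$ of weight exactly $|\alpha|$ satisfy
\[
|\alpha|\,\bar\mu_\alpha=\sum_\ell\theta_\ell\sum_a\alpha_a\zeta_{\ell,a}\,\bar\mu_{\alpha+\nu_\ell-e_a},\qquad\bar\mu_0=1 .
\]
This recursion determines them degree by degree. It is solved by the ordinary powers $\bar\mu_\alpha=\xi^\alpha$, where $\xi\in\R[[\theta]]^N$ is the unique solution of
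\[
\xi=\sum_\ell\theta_\ell\,\xi^{\nu_\ell}\zeta_\ell .
\]
Since $f$ is homogeneous, $f(\xi)$ is the part of $\pi(f)$ of weight $\deg f$. Call a reaction $\ell$ \emph{silent} if $f(\xi)$ does not involve $\theta_\ell$. We have shown that $k$ is silent.

\textbf{Step 3.} For a reaction $\ell$, replace its flux by an independent variable $t$. Let $\theta'$ denote the other rate constants, and let $y\in\R[[\theta',t]]^N$ be the unique solution of
\begin{equation}\label{eq:y}
y=t\,\zeta_\ell+\sum_{h\ne\ell}\theta_h\,y^{\nu_h}\zeta_h .
\end{equation}
Then $y(0,t)=t\zeta_\ell$. By uniqueness, $\xi=y(\theta',\sigma)$ with $\sigma=\theta_\ell\,\xi^{\nu_\ell}$.

If $\sigma\ne0$, the substitution $t=\sigma$ is injective on $\R[[\theta',t]]$. Indeed, a nonzero series has the form $t^i(g_0(\theta')+t\,g_1(\theta',t))$ with $g_0\ne0$. After substitution, the second factor reduces to $g_0$ at $\theta_\ell=0$, so both factors are nonzero.

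Consequently, if $\xi_a\ne0$ for all reactants $a$ of $\ell$, then $\xi_b\ne0$ for every species $b$ changed by $\ell$. All species are producible, so all $\xi_a$ are nonzero. The substitution is therefore injective for every $\ell$.

\textbf{Step 4.} Let $\ell$ be silent. Then $f(\xi)$ is a series in $\theta'$ alone, and injectivity gives
\begin{equation}\label{eq:silent}
f(y(\theta',t))=f(\xi)\qquad\text{in }\R[[\theta',t]].
\end{equation}
Let $b$ be a species changed by $\ell$. Since $y_b(0,t)=t\zeta_{\ell,b}$, the formal implicit function theorem gives a series $t_b(\theta')$, without constant term, such that $y_b(\theta',t_b)=0$.

Let $h\ne\ell$ have $b$ as a reactant. Differentiating eq.~\eqref{eq:y} gives
\[
\frac{\partial y}{\partial\theta_h}=y^{\nu_h}\,(I-\mathcal J)^{-1}\zeta_h ,
\]
where $\mathcal J$ is the Jacobian in $y$ of the right-hand side of eq.~\eqref{eq:y}. Its entries have no constant term, so the inverse is a matrix of power series. Thus $\partial f(y)/\partial\theta_h$ is divisible by $y_b$, and it vanishes at $t=t_b$. By eq.~\eqref{eq:silent}, it equals $\partial f(\xi)/\partial\theta_h$, which does not involve $t$. Hence it is zero, and $h$ is silent. By induction, every reaction downstream of $k$ is silent.

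\textbf{Step 5.} It remains to show that a silent reaction $\ell$ does not change $f$. If $f$ is linear, setting $\theta'=0$ in eq.~\eqref{eq:silent} gives $tf(\zeta_\ell)=0$, as required. Suppose that $f$ is a monomial containing a species $b$ changed by $\ell$. Setting $t=t_b$ in eq.~\eqref{eq:silent} gives $f(\xi)=0$. This is impossible, because all $\xi_a$ are nonzero. So no reaction downstream of $k$ changes $f$.
\end{proof}

\end{document}
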